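\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\oQ}{\overline{Q}}

\begin{document}

\title[A sharp reverse EPI for many log-concave vectors]{A sharp reverse entropy power inequality for sums of many i.i.d. log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_n$ be i.i.d. log-concave random vectors in $\R^d$. We show that, once $n$ exceeds a threshold depending only on $d$, the R\'enyi entropy increment $h_p(X_1+\cdots+X_n)-h_p(X_1)$ is maximized, for every $1\le p\le\infty$, exactly by the affine images of products of exponential distributions. The deficit controls the total variation distance to the maximizers linearly, and the statement fails for every $0<p<1$. Uniformly in the dimension, exponentials are optimal for $p\geq 1$ up to an error $O(dn^{-1/3})$. The threshold is not explicit, and the case $n=2$ is not settled here. Our main tools are the sharp entropy--covariance inequality, Lindeberg's replacement method, and an analysis of log-concave perturbations of the exponential density.
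\end{abstract}

\maketitle

\section{Introduction}

For a random vector $X$ in $\R^d$ with density $f$, and for $p\in(0,1)\cup(1,\infty)$, the \textit{R\'enyi entropy} of order $p$ is
$$
h_p(X)=h_p(f)=\frac{1}{1-p}\log\int_{\R^d}f(x)^p\,dx.
$$
Its limiting cases are the differential entropy $h(X)=h_1(X)=-\int f\log f$ and the min-entropy $h_\infty(X)=-\log\|f\|_\infty$. The \textit{entropy power inequality} (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} implies that independent copies $X_1,\dots,X_n$ of $X$ satisfy
$$
h(X_1+\cdots+X_n)-h(X)\geq\frac d2\log n,
$$
with equality for Gaussian vectors.

There is no upper bound on this increment in general. There is one if $X$ is \textit{log-concave}, meaning that $-\log f$ is convex; see Cover and Zhang \cite{CZ94} and Bobkov and Madiman \cite{BM12}. The expected extremizers are the following. Throughout, $E$ denotes a vector of $d$ independent exponential random variables with mean one, and an \textit{exponential vector} is a random vector distributed as an invertible affine image of $E$.

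\begin{conj}[Folklore, see \cite{FL25}]\label{conj}
Among log-concave random vectors in $\R^d$, exponential vectors maximize $h(X_1+X_2)-h(X)$.
\end{conj}

Fu and Li \cite{FL25} expect the same for all R\'enyi orders above some $p_0<1$. They proved it for $p=\infty$ and $d=1$, which reverses an inequality of Rogozin \cite{Rog87}. They left open both the case of three or more summands and the case of higher dimensions (\cite{FL25}, Remark 1.3). Ky and Dang \cite{KD27} have since proved Conjecture \ref{conj} for $d=1$, with a linear stability estimate, again for two summands.

Much less is known for $d\geq2$. There are sharp bounds for the \emph{difference} of two copies, due to Melbourne and Tkocz \cite{MT21} for $p\geq2$ and to Han, Zhan, Zhou, and Zhu \cite{HZZZ26} for $p\geq1$. These transfer to the sum at $p=2$, because $h_2(X_1+X_2)=h_2(X_1-X_2)$. For Conjecture \ref{conj} itself, the bound $d\log 2$ was lowered to $d(\log2-0.0386)$ in \cite{FL26}, while the conjectured value is $d$ times Euler's constant. We know of no sharp upper bound for $h_p(X_1+\cdots+X_n)-h_p(X)$ with $d\geq2$, $n\geq2$ and $p\geq1$, other than for $n=p=2$.

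We solve the problem in every dimension and for all orders $p\geq1$, provided that there are enough summands. The summands may carry weights of either sign. Write
$$
\delta(X)=\inf\big\{\|f-\tilde f\|_1:\ \tilde f\text{ is the density of an exponential vector}\big\},
$$
and let $E_1,E_2,\dots$ be independent copies of $E$.

\begin{thm}\label{thm:main}
For every $d\geq1$ there are $\alpha_d>0$ and $c_d>0$ with the following property. Let $X$ be a log-concave random vector in $\R^d$, let $1\leq p\leq\infty$, and let $a_1,\dots,a_n\in\R$ satisfy $\sum_ja_j^2=1$ and $\max_j|a_j|\leq\alpha_d$. Then
\begin{equation}\label{eq:main}
h_p\Big(\sum_{j=1}^na_jX_j\Big)-h_p(X)\leq h_p\Big(\sum_{j=1}^na_jE_j\Big)-h_p(E)-c_d\,\delta(X).
\end{equation}
In particular, the left-hand side is maximal if and only if $X$ is an exponential vector.
\end{thm}

For equal weights and $n\geq\alpha_d^{-2}$, the cases $p=1$ and $p=\infty$ give
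\begin{align*}
h(X_1+\cdots+X_n)&\leq h(X)+d\Big(\log\Gamma(n)+(n-1)\Big(1-\frac{\Gamma'(n)}{\Gamma(n)}\Big)\Big),\\
\|f^{*n}\|_\infty&\geq\Big(\frac{(n-1)^{n-1}}{e^{n-1}(n-1)!}\Big)^d\,\|f\|_\infty .
\end{align*}
The first inequality is Conjecture \ref{conj} with $n$ summands in place of two. The second is a sharp multidimensional reverse Rogozin inequality for identically distributed summands.

\begin{rmk}
The range $p\geq1$ is exact: for each $p\in(0,1)$, exponential vectors are not maximizers when the weights are small (Proposition \ref{prop:small-p}). The constant $\alpha_d$ comes from a compactness argument and is not explicit. In particular, Theorem \ref{thm:main} does not prove Conjecture \ref{conj}.
\end{rmk}

Our second result has no restriction on the weights, and its constant does not depend on the dimension. A random vector is \textit{isotropic} if it is centered and has identity covariance matrix. Its \textit{Poincar\'e constant} is the least $C_P$ such that $\operatorname{Var}u(X)\leq C_P\E|\nabla u(X)|^2$ for all smooth $u$.

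\begin{thm}\label{thm:dimfree}
There is an absolute constant $C$ with the following property. Let $X$ be an isotropic log-concave random vector in $\R^d$ with Poincar\'e constant $C_P$. Let $1\leq p\leq\infty$, $\sum_ja_j^2=1$ and $\alpha=\max_j|a_j|$. Then
$$
h_p\Big(\sum_{j=1}^na_jX_j\Big)-h_p(X)\leq h_p\Big(\sum_{j=1}^na_jE_j\Big)-h_p(E)+Cd\,(C_P\alpha^2)^{1/3}.
$$
\end{thm}

The increment is affine invariant, and $C_P$ is bounded by an absolute constant by the recent work of Song and Zhang \cite{SZ26}. Thus, for $n$ equal weights, exponential vectors are optimal up to $O(n^{-1/3})$ per coordinate, uniformly in $d$ and in $p\geq1$.

Both theorems rely on the sharp entropy--covariance inequality from the recent preprint \cite{OAI26}, which we recall in Proposition \ref{prop:input}. That inequality can be read as the case $n=\infty$. Combined with the central limit theorem, it only shows that maximizers for large $n$ are \emph{close} to exponential vectors. Our work lies in showing that they \emph{are} exponential vectors. The main point is that every log-concave perturbation of the exponential density, apart from affine ones, loses at first order. This includes perturbations concentrated at the boundary of the orthant or escaping to infinity. Passing from a limiting inequality to exact inequalities near the limit by way of stability is a familiar strategy; see, for instance, \cite{ENT24}.

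\section{Compactness and smoothing}

This section collects what we need about log-concave densities and their convolutions. We write $\gamma$ for the standard Gaussian density and $p'=p/(p-1)$. In Sections 2 and 3, the letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $d$ and on the sequence under consideration, but not on its index $k$.

\subsection{Log-concave densities and their entropies}

The following facts are standard; see \cite{BGVV14, SHD11}.

\begin{prop}\label{prop:compact}
\leavevmode
\begin{enumerate}
\item A centered log-concave density whose covariance matrix lies between $b^{-1}I$ and $bI$ is at most $Ce^{-c|x|}$, where $c,C$ depend only on $b$ and $d$.
\item The isotropic log-concave distributions on $\R^d$ form a weakly compact set.
\item Suppose that log-concave densities $f_k$ converge weakly to a log-concave density $f$. Then $f_k\leq Ce^{-c|x|}$, and $f_k\to f$ in $L^1$ and uniformly on closed sets disjoint from the boundary of the support of $f$. Consequently, the moments and the entropies $h_p$, $0<p<\infty$, converge.
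\end{enumerate}
\end{prop}

By (3), if a log-concave density is an $L^1$ limit of densities of exponential vectors, then the corresponding affine maps have an invertible limit point. Hence $\delta(X)=0$ only for exponential vectors.

We will also use the following fact. A sequence of convex functions which is bounded in $L^1_{\rm loc}$ of an open convex set is locally uniformly bounded, and has a locally uniformly convergent subsequence.

\begin{prop}\label{prop:input}
Let $X$ be a log-concave random vector in $\R^d$.
\begin{enumerate}
\item {\rm(\cite{FMW16})} The function $p\mapsto h_p(X)-h_p(E)$ is non-decreasing on $(0,\infty]$.
\item {\rm(\cite{OAI26}, Theorem 1.2)} We have $h(X)\geq d+\frac12\log\det\Cov(X)$, with equality if and only if $X$ is an exponential vector.
\end{enumerate}
\end{prop}

Fradelizi, Madiman, and Wang \cite{FMW16} prove that $p\mapsto\log(p^d\int f^p)$ is concave. This function vanishes at $p=1$, and $h_p(E)=d\log p/(p-1)$, which gives (1). For $d=1$, the inequality in (2) is due to Melbourne, Nayar, and Roberto \cite{MNR}.

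We will bound entropies from above by H\"older's inequality, in the form
\begin{equation}\label{eq:holder}
h_p(Y)\leq-p'\log\E\,q(Y)^{p-1}+\log\int q^p\qquad(1<p<\infty),
\end{equation}
valid for every positive $q\in L^p$. Equality holds when $q$ is the density of $Y$.

\begin{lem}\label{lem:cont}
Let $F,G\leq C_0e^{-c_0|x|}$ be probability densities with $\|F-G\|_\infty\leq\varepsilon$. Then $|h_p(F)-h_p(G)|\leq C\varepsilon^{2/3}$ for all $1\leq p\leq\infty$, where $C$ depends only on $c_0$, $C_0$ and $d$.
\end{lem}

\begin{proof}
The second moments are bounded, so $h_p\leq h\leq C$ for both densities. Hence $\|F\|_p,\|G\|_p\geq c$. For $p\geq2$, it suffices to note that $|F-G|\leq C\varepsilon^{2/3}e^{-c|x|}$.

For $1<p<2$, put $J(u)=(u-u^p)/(p-1)$. On $(0,C_0]$ we have $|J'(u)|\leq C(1+|\log u|)$, and so $|J(u)-J(v)|\leq C|u-v|^{3/4}$. Therefore
$$
|h_p(F)-h_p(G)|\leq C\int|J(F)-J(G)|\leq C\varepsilon^{2/3}.
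$$
The case $p=1$ follows by taking a limit.
\end{proof}

\subsection{Sums with small weights}

\begin{lem}\label{lem:smooth}
For each $k$, let $W_k=\sum_jb_{kj}Y_{kj}$ be a finite weighted sum of independent centered log-concave vectors. Assume that
$$
\max_j|b_{kj}|\to0,\qquad\sum_jb_{kj}^2\to1,\qquad\max_j\|\Cov(Y_{kj})-I\|\to0.
$$
For large $k$, the density $F_k$ of $W_k$ is of class $C^4$, its derivatives of order at most four are bounded by $C$, and $|D^2F_k|\leq CF_k^{1/2}$. Moreover, $F_k\to\gamma$ and $D^2F_k\to D^2\gamma$ uniformly.
\end{lem}

\begin{proof}
Split the sum into six blocks, each with covariance matrix between $I/10$ and $I$. The density of a block is unimodal on every line and is at most $Ce^{-c|x|}$. Its first partial derivatives are therefore measures of total variation at most $C$. Placing one derivative on each of five blocks bounds the weak derivatives of $F_k$ up to order five. The central limit theorem and Proposition \ref{prop:compact} give $F_k\to\gamma$ uniformly, and the convergence of second derivatives follows by interpolation.

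By log-concavity, each point $z$ lies in a closed half-space on which $F_k\leq F_k(z)$. On a half-line, the Landau--Kolmogorov inequality states that $\|u''\|_\infty^2\leq C\|u\|_\infty\|u''''\|_\infty$. Applying it to the half-lines that start at $z$ and lie in this half-space gives $|D^2F_k(z)|\leq CF_k(z)^{1/2}$.
\end{proof}

\section{Main Results}

We use the notation
$$
Q=(0,\infty)^d,\qquad\ell(x)=x_1+\cdots+x_d,\qquad f_E=e^{-\ell}1_Q,\qquad\jx=1+|x|.
$$
We also write $\one=(1,\dots,1)$, and $x=x_+-x_-$ for the coordinatewise decomposition into positive and negative parts.

As in Lindeberg's proof of the central limit theorem, we replace the summands by exponential vectors one at a time. The following result handles one replacement.

\begin{prop}\label{prop:replace}
Let $X^{(k)}$ have log-concave densities $f_k$ such that
\begin{equation}\label{eq:frame}
\delta_k:=\|f_k-f_E\|_1\to0,\qquad0<\delta_k\leq2\,\delta(X^{(k)}).
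\end{equation}
Let $W_k$ be as in Lemma \ref{lem:smooth}, independent of $X^{(k)}$ and of $E$. Let $a_k>0$ tend to zero, and let $p_k\in[1,\infty]$. Then
$$
\liminf_{k\to\infty}\frac1{\delta_k}\Big[h_{p_k}(X^{(k)})-h_{p_k}(E)-\frac{h_{p_k}(W_k+a_kX^{(k)})-h_{p_k}(W_k+a_kE)}{a_k^2}\Big]>0.
$$
\end{prop}

We need three lemmas, all stated under the assumptions of this proposition. We always take $k$ large, and we often omit it from the notation. Put
$$
g=fe^{\ell},\qquad V=-\log g,\qquad\mu_k=\delta^{-1}(f_E-f)\,dx.
$$
Then $V$ is convex, and the positive and negative parts $\mu_k^\pm$ both have mass $1/2$. The first lemma shows that $f$ cannot exceed $f_E$ by much.

\begin{lem}\label{lem:envelope}
The functions $V/\delta$ are locally uniformly bounded on $Q$. For all $x\in\R^d$,
\begin{equation}\label{eq:envelope}
V(x)\geq-C\delta\jx,\qquad f(x)\leq C\exp\big(-c|x|-c\sqrt{|x_-|/\delta}\,\big).
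\end{equation}
Consequently, for all $m\geq0$, $\rho>0$ and $i\neq j$,
\begin{equation}\label{eq:tight}
\int e^{c|x|}\Big(1+\frac{|x_-|}{\delta}\Big)^md\mu_k^-\leq C_m,\qquad\mu_k^-\{|x_i|\leq\rho,\ |x_j|\leq\rho\}\leq C\rho.
\end{equation}
\end{lem}

\begin{proof}
On a compact subset of $Q$ we have $g\to1$ uniformly, and so $|V|\leq2|1-g|$. Thus the convex functions $V/\delta$ are bounded in $L^1_{\rm loc}(Q)$, hence locally uniformly bounded. In particular $|V|\leq C\delta$ on a ball around $\one$, and convexity gives the first bound in \eqref{eq:envelope}.

Next, suppose that $x_i<0$ and $g(x)\geq e^{-s}$ for some $s\geq1$. Set
$$
\theta=\frac{1}{2s\jx},\qquad A=\{y\in(0,1)^d:g(y)\geq1/2\}.
$$
Then $|(0,1)^d\setminus A|\leq C\delta$. By log-concavity, $g\geq1/4$ on the set $\theta x+(1-\theta)A\subseteq[-1,2]^d$. The part of this set in $\{y_i<0\}$ therefore has volume at most $C\delta$. On the other hand, its volume is at least $2^{1-d}\theta|x_i|-C\delta$. We conclude that $|x_-|<C_1\delta s\jx$ for a suitable constant $C_1$.

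Put $t=|x_-|/(C_1\delta\jx)$. We have just shown that $g(x)<e^{-t}$ if $t\geq1$. Hence $g(x)\leq\exp(1+C\delta\jx-t)$ for every $x$. Combine this with $f\leq Ce^{-c|x|}$ by writing $f=f^{1-\eta}(ge^{-\ell})^\eta$ for a small fixed $\eta>0$. This gives $f\leq C\exp(-c\jx-\eta t)$, and the arithmetic--geometric mean inequality yields the second bound in \eqref{eq:envelope}.

On $Q$, the density of $\mu_k^-$ is $\delta^{-1}f(1-e^V)_+\leq C\jx f\leq Ce^{-c|x|}$. Outside $Q$, it is $f/\delta$, and integrating the second bound in \eqref{eq:envelope} over a negative coordinate produces a factor $\delta$. Both estimates in \eqref{eq:tight} follow.
\end{proof}

The second lemma bounds the effect of one replacement by a linear functional of $f$.

\begin{lem}\label{lem:test}
Assume that $1<p_k<\infty$, and put $r_k=1+a_k/p_k'$. Along a subsequence, there are $C^2$ functions $\psi_k$ on $\R^d$ with the following properties.
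\begin{enumerate}
\item $\psi_k(x)\to\frac12(|x-\one|^2-d)$ locally uniformly on $\oQ$.
\item $|\nabla\psi_k(x)|\leq C\jx^2(1+|x_-|/\delta_k)$ on $\R^d$.
\item For some fixed $R$, we have $\psi_k\geq3\min\{\ell,(r_k-1)^{-1}\}$ on $\oQ\cap\{\ell\geq R\}$.
\item $h_p(W+aX)-h_p(W+aE)\leq a^2\delta\big(-\int\psi_k\,d\mu_k+o(1)\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $p_k\to p_*\in[1,\infty]$, and that either all $p_k\geq2$ or all $p_k<2$. Let $F$ and $G$ be the densities of $W$ and $W+aE$. Like $F$, the function $G$ has bounded derivatives up to order four and tends uniformly to $\gamma$. Jensen's inequality gives $\int G^p\geq e^{-(p-1)h(G)}\geq c^{p-1}$.

\textit{Step 1: A positive substitute for $G$.} The vector $W+aX$ may leave the support of $G$. We therefore set
$$
M=\frac1{a\delta},\qquad q(z)=\max_yG(y)e^{-M|z-y|}.
$$
The function $\log q$ is concave and $M$-Lipschitz, and $G\leq q\leq Ce^{-c|z|}$.

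Suppose that $q(z)>G(z)$. Let $y\neq z$ attain the maximum, and let $u=(z-y)/|z-y|$. Maximality gives $G(y+tu)\leq G(y)e^{-Mt}$ for small $t>0$, and log-concavity extends this to all $t>0$. The third finite difference of $G$ at $y$ with step $3u/M$ then has modulus at least $(1-3e^{-3}-e^{-9})G(y)$. Its modulus is also at most $CM^{-3}$. Since $q(z)\leq G(y)$, we get $q\leq CM^{-3}$ on $\{q\neq G\}$. In particular, $q\to\gamma$ uniformly. Using also $q\leq Ce^{-c|z|}$, we obtain
\begin{equation}\label{eq:qG}
\int_{\{q\neq G\}}q^p\leq(CM^{-3})^{p-1}\cdot CM^{-5/2}\leq C2^{-p}M^{-5/2}\int G^p.
\end{equation}

Now define
$$
\Phi(x)=\frac{\int F(z)q(z+ax)^{p-1}dz}{\int Gq^{p-1}},\qquad\Lambda=\frac{p'}{a^2},\qquad\psi=\Lambda(1-\Phi).
$$
Then $\E\psi(E)=0$. Since $\int q^p\nabla\log q=0$, inequality \eqref{eq:qG} also gives
\begin{equation}\label{eq:meangrad}
|\E\nabla\psi(E)|=\frac pa\cdot\frac{|\int(G-q)q^{p-1}\nabla\log q|}{\int Gq^{p-1}}\leq\frac{CM^{-3/2}}a\to0.
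\end{equation}

\textit{Step 2: The Hessian.} We claim that
\begin{equation}\label{eq:hess}
|D^2\psi(x)|\leq C\Big(\jx+\frac{|x_-|}\delta\Big)\ \text{ on }\R^d,\qquad D^2\psi\to I\ \text{ pointwise on }\oQ.
\end{equation}
We start from the formula
$$
D^2\psi(x)=-p'\,\frac{\int D^2F(z)\,q(z+ax)^{p-1}dz}{\int Gq^{p-1}}.
$$

Suppose first that $p\geq2$. The probability densities proportional to $q^{p-1}$ converge weakly to the Gaussian measure $\nu=N(0,I/(p_*-1))$, which is the point mass at the origin if $p_*=\infty$. By Lemma \ref{lem:smooth}, $D^2\psi$ is uniformly bounded, and it converges pointwise to
$$
-p_*'\,\frac{\int(zz^T-I)\gamma\,d\nu}{\int\gamma\,d\nu}=p_*'\Big(1-\frac1{p_*}\Big)I=I.
$$

Suppose now that $p<2$, and put $\Theta=(1-q^{p-1})/(p-1)$. Since $\int D^2F=0$,
$$
D^2\psi(x)=p\,\frac{\int D^2F(z)\,\Theta(z+ax)\,dz}{\int Gq^{p-1}},\qquad|\Theta|\leq C+(-\log q)_+.
$$
The formula $G(z)=\int F(z-ay)f_E(y)dy$ shows that $G(z+ax_+)\geq e^{-\ell(x_+)}G(z)$. As $F$ is Lipschitz, restricting this integral to $|y|\leq cF(z)$ shows that $G\geq cF^{d+1}$. Finally, $q(z+ax)\geq G(z+ax_+)e^{-|x_-|/\delta}$. These three bounds give
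$$
|\Theta(z+ax)|\leq C\big(\jx+|x_-|/\delta+|\log F(z)|\big).
$$
By Lemma \ref{lem:smooth}, $D^2F$ vanishes where $F$ does, and elsewhere
$$
|D^2F|\,(1+|\log F|)\leq CF^{1/3}\leq Ce^{-c|z|}.
$$
This proves the bound in \eqref{eq:hess} and justifies dominated convergence for $x\in\oQ$. The limit is $-p_*'\int\gamma^{p_*-1}D^2\gamma/\int\gamma^{p_*}=I$ if $p_*>1$, and it is $-\int\log\gamma\,D^2\gamma=I$ if $p_*=1$. This proves \eqref{eq:hess}.

Integrate \eqref{eq:hess} along the segment from $E$ to $x$, take expectations, and use \eqref{eq:meangrad}. We obtain statement (2), and $\nabla\psi(x)\to x-\one$ on $\oQ$. Integrating once more and using $\E\psi(E)=0$ gives statement (1).

\textit{Step 3: Growth.} By Pr\'ekopa's theorem, $w=-\Lambda\log\Phi$ is convex. Since $\Lambda\to\infty$, it has the same locally uniform limit on $\oQ$ as $\psi$. Fix $R$ such that this limit exceeds $6R+2$ on $\oQ\cap\{\ell=R\}$. As $w(0)\to0$, convexity along rays gives $w\geq6\ell$ on $\oQ\cap\{\ell\geq R\}$. On that set,
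$$
\psi=\Lambda(1-e^{-w/\Lambda})\geq\tfrac12\min\{6\ell,\Lambda\}.
$$
Since $(r-1)^{-1}=a\Lambda$ and $a\to0$, statement (3) follows.

\textit{Step 4: The entropy bound.} Apply \eqref{eq:holder} to $W+aX$, and use $\int Gq^{p-1}\geq\int G^p$ and \eqref{eq:qG}. With $\xi=\E\psi(X)=-\delta\int\psi\,d\mu_k$, we get
$$
h_p(W+aX)-h_p(W+aE)\leq-p'\log(1-\xi/\Lambda)+CM^{-5/2}.
$$
Statements (1) and (2), together with \eqref{eq:envelope}, give $\int|\psi|^3|f-f_E|\leq C$. Hence $|\xi|\leq C\delta^{2/3}$ by H\"older's inequality. The right-hand side above is therefore at most
$$
a^2\xi+a^2\xi^2+C(a\delta)^{5/2}=a^2\xi+o(a^2\delta).
$$
This is statement (4).
\end{proof}

The third lemma is the first-order estimate. It is the only one of the three that uses the condition $\delta_k\leq2\delta(X^{(k)})$.

\begin{lem}\label{lem:gain}
Let $r_k>1$ tend to $1$, and let $\psi_k$ satisfy statements (1)--(3) of Lemma \ref{lem:test}. Then
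$$
T_k:=\frac{h_{r_k}(f_k)-h_{r_k}(f_E)}{\delta_k}+\int\psi_k\,d\mu_k\qquad\text{satisfies}\qquad\liminf_{k\to\infty}T_k>0.
$$
\end{lem}

\begin{proof}
Suppose not, and pass to a subsequence along which $\limsup T_k\leq0$. We will construct exponential densities at distance $o(\delta_k)$ from $f_k$, which contradicts \eqref{eq:frame}. We take further subsequences without comment.

\textit{Step 1: A lower bound for $T_k$.} Let $\kappa(t)=(1-e^{-(r-1)t})/(r-1)$, and define
$$
\chi_k=\psi_k-r^d\kappa(\ell)+d,\qquad\sigma_k=\delta^{-1}fe^{-(r-1)\ell}\kappa(V)\,dx.
$$
Note that $f^r=f-(r-1)f\kappa(\ell+V)$ and $\kappa(\ell+V)=\kappa(\ell)+e^{-(r-1)\ell}\kappa(V)$. Since $\int f_E^r=r^{-d}$ and $-\log u\geq1-u$,
$$
h_r(f)-h_r(f_E)\geq\frac{r^d}{r-1}\int(f_E^r-f^r)=r^d\delta\Big(\sigma_k(\R^d)-\int\kappa(\ell)\,d\mu_k\Big).
$$
As $\mu_k(\R^d)=0$, this gives
\begin{equation}\label{eq:Tk}
T_k\geq\int\chi_k\,d\mu_k+r^d\sigma_k(\R^d).
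\end{equation}

\textit{Step 2: Passing to the limit.} Let $\lambda^\pm$ be vague limits of $\mu_k^\pm$, and put $\mu=\lambda^+-\lambda^-$. For $x\in\oQ$, let $N(x)$ be the number of vanishing coordinates. By \eqref{eq:tight}, $\lambda^-$ has mass $1/2$ and finite moments, is carried by $\oQ$, and does not charge $\{N\geq2\}$. The measure $\lambda^+$ is carried by $\oQ$ and has mass $1/2-\tau$, where $\tau\geq0$ is the mass lost at infinity.

By Lemma \ref{lem:envelope}, we may assume that $V/\delta$ converges locally uniformly on $Q$ to a convex function $U$. The densities of both $\mu_k$ and $\sigma_k$ then converge to $Uf_E$ locally uniformly on $Q$. Put $A_m=[1/m,m]^d$ and
\begin{equation}\label{eq:s}
s=\lim_{m\to\infty}\lim_{k\to\infty}\sigma_k^+(\R^d\setminus A_m)\in[0,\infty].
\end{equation}
By \eqref{eq:envelope}, the density of $\sigma_k^-$ is at most $Ce^{-c|x|}$. At each point outside $\oQ$ it vanishes for large $k$. Consequently, $\sigma_k(\R^d)\to\mu(Q)+s$.

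On $\oQ$, the functions $\chi_k$ converge locally uniformly to
$$
\chi(x)=\sum_{i=1}^dL(x_i),\qquad L(t)=\frac{t^2}2-2t+1.
$$
Since $\kappa(\ell)\leq\min\{\ell,(r-1)^{-1}\}$, statement (3) gives $\chi_k\geq\min\{\ell,(r-1)^{-1}\}$ on $\oQ\cap\{\ell\geq R\}$. Hence, for each $K>0$, the functions $(K-\chi_k)_+$ on $\oQ$ eventually vanish outside a fixed compact set, and they converge uniformly to $(K-\chi)_+$. By statement (2) and \eqref{eq:tight},
$$
\int|\chi_k(x)-\chi_k(x_+)|\,d|\mu_k|\leq C\delta,\qquad\int(\chi_k(x_+)-K)_+\,d\mu_k^-\leq\frac CK.
$$
Write $\chi_k=K-(K-\chi_k)_++(\chi_k-K)_+$ and recall that $\mu(\oQ)=-\tau$. We find
$$
\liminf_{k\to\infty}\int\chi_k\,d\mu_k\geq-\int(K-\chi)_+\,d\mu-\frac CK=\int\min\{\chi,K\}\,d\mu+K\tau-\frac CK.
$$
Insert this in \eqref{eq:Tk} and let $K\to\infty$. It follows that $\tau=0$, that $\chi\in L^1(\lambda^+)$, and that
\begin{equation}\label{eq:limit}
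\int\chi\,d\mu+\mu(Q)+s\leq0.
\end{equation}
In particular, $\mu_k^\pm\to\lambda^\pm$ weakly, and $\mu(Q)=-\mu(\partial Q)$.

\textit{Step 3: Three non-negative terms.} The $i$-th marginal of $f$ is log-concave and lies within $L^1$ distance $\delta$ of $e^{-t}1_{\{t>0\}}$. The argument that produced $U$ thus applies to it. It shows that, on $(0,\infty)$, the $i$-th marginal of $\mu$ has density $u_i(t)e^{-t}$ with $u_i$ convex. Since $L(0)=1$, inequality \eqref{eq:limit} becomes
\begin{equation}\label{eq:three}
\sum_{i=1}^d\int_0^\infty L(t)u_i(t)e^{-t}dt+\int_{\partial Q}(N-1)\,d\mu+s\leq0.
\end{equation}

The Laguerre polynomial $L$ is orthogonal to affine functions in $L^2(e^{-t}dt)$. Subtract from $u_i$ the affine function that agrees with it at the two roots of $L$. By convexity, the product of the difference with $L$ is non-negative. So each integral in the sum is non-negative, and it vanishes only if $u_i$ is affine. The second term of \eqref{eq:three} is non-negative because $\lambda^-\{N\geq2\}=0$. We conclude that
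\begin{equation}\label{eq:rigid}
\text{every }u_i\text{ is affine},\qquad\lambda^\pm\{N\geq2\}=0,\qquad s=0.
\end{equation}

\textit{Step 4: The facets.} Fix $j$, and write $x=(t,y)$, where $t=x_j$ and $y$ collects the other coordinates. (For $d=1$ there is no $y$.) Let $P\subset(0,\infty)^{d-1}$ be a compact box. For $y\in P$, set
$$
b_k(y)=\inf\{t:g(t,y)\geq1/2\}.
$$
The set $\{g\geq1/2\}$ is convex, and $g\to1_Q$ locally uniformly off $\partial Q$. Hence $b_k$ is convex and tends to zero uniformly on $P$. Moreover,
$$
|b_k(y)|\leq2\int_{-1}^1|g(t,y)-1_{\{t>0\}}|\,dt,
$$
so $b_k/\delta$ is bounded in $L^1(P)$. We may therefore assume that $b_k/\delta$ converges locally uniformly on $(0,\infty)^{d-1}$ to a convex function $\eta_j$.

Almost everywhere on $(-1,1)\times P$, we have
$$
|g-1_{\{t>b_k(y)\}}|\leq2g(1-g)_++(g-1)_+.
$$
The last term is at most $C\delta$ by \eqref{eq:envelope}. Also, $\kappa(V)\geq1-g$ where $V\geq0$, so the density of $\sigma_k^+$ on this set is at least $c\delta^{-1}g(1-g)_+$. Since $s=0$ in \eqref{eq:s}, it follows that
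\begin{equation}\label{eq:facet}
\lim_{\rho\to0}\limsup_{k\to\infty}\frac1\delta\int_{(-\rho,\rho)\times P}\big|g-1_{\{t>\delta\eta_j(y)\}}\big|\,dt\,dy=0.
\end{equation}
In particular, $\mu$ has density $\eta_je^{-\ell}$ on the open facet $\{x_j=0,\ N=1\}$.

By \eqref{eq:rigid}, $\mu$ is carried by $Q$ and the open facets. Regard $\eta_j$ as a function on $Q$ that does not depend on $x_j$, and let $E^{i,t}$ be the vector $E$ with its $i$-th coordinate replaced by $t$. Computing the $i$-th marginal of $\mu$ gives, for almost every $t>0$,
$$
u_i(t)=\E\Big[U(E^{i,t})+\sum_{j\neq i}\eta_j(E^{i,t})\Big].
$$
The left-hand side is affine, and every term inside the expectation is convex in $t$. Hence $U$ and all the $\eta_j$ are affine on almost every coordinate line, and by continuity on every coordinate line. Their distributional Hessians are positive semidefinite with zero diagonal. Thus $U$ and all the $\eta_j$ are affine functions.

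\textit{Step 5: A closer exponential density.} Extend these affine functions to $\R^d$, and put
$$
\tilde f_k(x)=e^{-\ell(x)-\delta U(x)}\prod_{j=1}^d1_{\{x_j>\delta\eta_j(x)\}}.
$$
For small $\delta$, the functions $x_j-\delta\eta_j(x)$ form an affine coordinate system in which the linear part of $\ell+\delta U$ has positive coefficients. So $\tilde f_k$ is a constant multiple of the density of an exponential vector.

Consider the measures $\omega_k=\delta^{-1}|f_k-\tilde f_k|\,dx$. They are dominated by $|\mu_k|+\delta^{-1}|f_E-\tilde f_k|\,dx$. The first summand converges weakly to $\lambda^++\lambda^-$. By the explicit form of $\tilde f_k$, the second converges weakly to the measure with density $|U|f_E$ on $Q$ and density $|\eta_j|e^{-\ell}$ on the $j$-th open facet. Hence $(\omega_k)$ is bounded and tight, and its limit points are carried by $Q$ and the open facets.

These limit points vanish on $Q$ because $V/\delta\to U$ locally uniformly. They vanish on the open facets by \eqref{eq:facet}. Therefore $\|f_k-\tilde f_k\|_1=o(\delta_k)$. Normalizing $\tilde f_k$ changes it by $o(\delta_k)$ in $L^1$, so $\delta(X^{(k)})=o(\delta_k)$. This contradicts \eqref{eq:frame}.
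\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:replace}]
The entropy $h_p$ of a log-concave density is continuous in $p\in[1,\infty]$. After perturbing each $p_k$ slightly, we may thus assume that $1<p_k<\infty$. Pass to a subsequence realizing the lower limit, and apply Lemma \ref{lem:test}. We have $1<r_k\leq p_k$ and $r_k\to1$. Proposition \ref{prop:input} (statement (1)) gives
$$
h_{p_k}(X^{(k)})-h_{p_k}(E)\geq h_{r_k}(X^{(k)})-h_{r_k}(E).
$$
By Lemma \ref{lem:test} (statement (4)), the quantity in the proposition is therefore at least $T_k-o(1)$. Lemma \ref{lem:gain} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the theorem fails in dimension $d$. For each $k$, there are then a log-concave vector $X=X^{(k)}$, an order $p=p_k\in[1,\infty]$, and weights with $\sum_ja_j^2=1$ and $0<|a_j|\leq1/k$, such that
\begin{equation}\label{eq:counter}
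h_p(X)-h_p(E)-\Big[h_p\Big(\sum_ja_jX_j\Big)-h_p\Big(\sum_ja_jE_j\Big)\Big]<\frac{\delta(X)}k.
\end{equation}
Both sides are invariant under invertible affine maps of $X$, and both vanish for exponential vectors. In particular, $\delta(X)>0$.

First put $X$ in isotropic position. By Lemmas \ref{lem:smooth} and \ref{lem:cont}, the bracket in \eqref{eq:counter} tends to zero. Proposition \ref{prop:input} then gives
$$
0\leq h(X)-d\leq h_p(X)-h_p(E)\leq o(1).
$$
By Proposition \ref{prop:compact}, the densities converge in $L^1$, along a subsequence, to an isotropic log-concave density of entropy $d$. By the equality case of Proposition \ref{prop:input}, this is the density of an exponential vector. Hence $\delta(X^{(k)})\to0$.

Now apply another affine map to $X^{(k)}$ so that \eqref{eq:frame} holds. Then $\Cov(X^{(k)})\to I$. Take the $X_i$ independent of the $E_i$, and set
\begin{align*}
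W^j&=\sum_{i<j}a_iE_i+\sum_{i>j}a_iX_i,\\
D_j&=h_p(X)-h_p(E)-\frac{h_p(W^j+a_jX_j)-h_p(W^j+a_jE_j)}{a_j^2}.
\end{align*}
By telescoping, the left-hand side of \eqref{eq:counter} equals $\sum_ja_j^2D_j$. So $D_j<\delta_k/k$ for some $j=j(k)$. The vectors $W_k=\operatorname{sgn}(a_j)(W^j-\E W^j)$ satisfy the assumptions of Lemma \ref{lem:smooth}. This contradicts Proposition \ref{prop:replace}, applied with the weights $|a_{j(k)}|$.
\end{proof}

The next result shows that the transition for many summands occurs exactly at $p=1$.

\begin{prop}\label{prop:small-p}
Let $d\geq1$ and $0<p<1$. There is a log-concave random vector $X$ in $\R^d$ such that
$$
h_p\Big(\sum_ja_jX_j\Big)-h_p(X)>h_p\Big(\sum_ja_jE_j\Big)-h_p(E)
$$
whenever $\sum_ja_j^2=1$ and $\max_j|a_j|$ is small enough.
\end{prop}

\begin{proof}
By the central limit theorem and Proposition \ref{prop:compact}, as $\max_j|a_j|\to0$ the difference of the two sides tends to
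$$
\tfrac12\log\det\Cov(X)-h_p(X)+h_p(E).
$$
Let $X$ be $E$ conditioned on its first coordinate being at most $T$. The limit then equals
$$
\frac12\log\Big(1-\frac{T^2e^{-T}}{(1-e^{-T})^2}\Big)-\frac{\log(1-e^{-pT})-p\log(1-e^{-T})}{1-p}.
$$
As $T\to\infty$, this is $(1+o(1))e^{-pT}/(1-p)$, so it is positive for large $T$.
\end{proof}

\section{A Dimension-free Analog}

In this section, all constants are absolute. For $p=1$, Gaussian vectors maximize the entropy among vectors of a given covariance. This fails for $p>1$, and we show that it becomes approximately true for sums with small weights.

\begin{prop}\label{prop:clt}
Under the assumptions of Theorem \ref{thm:dimfree}, the sum $S=\sum_ja_jX_j$ satisfies
$$
h_p(S)\leq h_p(\gamma)+Cd\,(C_P\alpha^2)^{1/3}.
$$
\end{prop}

\begin{proof}
By continuity, we may assume that $1<p<\infty$. Let $m=\lfloor(C_P\alpha^2)^{-1/3}\rfloor$. If $m<3$, the claim follows from $h_p(S)\leq h(\gamma)\leq h_p(\gamma)+d/2$. So assume that $m\geq3$. Since $C_P\geq1$, we have $\alpha^2\leq m^{-3}$. Grouping the summands, we can therefore write
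$$
S=\sum_{i=1}^ms_iS_i,\qquad\sum_{i=1}^m s_i^2=1,\qquad\frac1{2m}\leq s_i^2\leq\frac3{2m},
$$
where the $S_i$ are independent isotropic weighted sums of copies of $X$.

\textit{Step 1: Each block is nearly Gaussian.} By \cite{CFP19}, $X$ has a Stein kernel $H$ with $\E H(X)=I$ and $\E\|H(X)-I\|_{\rm HS}^2\leq(C_P-1)d$. If $S_i=\sum_jb_jX_j$, then $\E[\sum_jb_j^2H(X_j)\,|\,S_i]$ is a Stein kernel of $S_i$. The quadratic Wasserstein distance to $\gamma$ is at most the $L^2$ distance from a Stein kernel to $I$ (\cite{LNP15}, Proposition 3.1). Hence the optimal transport map $T_i$ from a standard Gaussian vector $Z$ to $S_i$ satisfies
\begin{equation}\label{eq:w2}
\E|T_i(Z)-Z|^2\leq C_Pd\sum_jb_j^4\leq2m\alpha^2C_Pd\leq\frac{2d}{m^2}.
\end{equation}

\textit{Step 2: Negatively correlated blocks.} Fix $t>0$, and put $v=1/(1+t)$ and $\beta=1-v=tv$. Let $s=(s_i)\in\R^m$ and $B=I-\beta ss^T$. Let $\Gamma$ be the correlation matrix with entries $\Gamma_{ij}=B_{ij}/\sqrt{B_{ii}B_{jj}}$. Since $B_{ii}=1-\beta s_i^2\geq1/2$,
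$$
\|\Gamma\|_{\rm op}\leq2,\qquad-\log\det\Gamma=-\log v+\sum_i\log B_{ii}\leq-\log v-\beta.
$$
The vector $(s_i/\sqrt{B_{ii}})$ lies within $C\beta/m$ of $s$, and $Bs=vs$. This gives
$$
s^T\Gamma s\leq v+Cv\beta/m+C/m^2.
$$

Let $(Z_1,\dots,Z_m)$ be a centered Gaussian vector with covariance $\Gamma\otimes I_d$. Put
$$
S'=\sum_is_iT_i(Z_i)=\sum_is_iZ_i+Y,\qquad Y=\sum_is_i(T_i(Z_i)-Z_i).
$$
Expand each $T_i(z)-z$ in orthonormal Hermite polynomials. Distinct polynomials give uncorrelated terms. The values of one polynomial of degree $l\geq1$ at $Z_1,\dots,Z_m$ have covariance matrix $(\Gamma_{ij}^l)$, whose norm is at most $\|\Gamma\|_{\rm op}$ by the Schur product theorem. So \eqref{eq:w2} gives $\E|Y|^2\leq4d/m^2$.

Since $\E|T_i(Z)|^2=d$, we have $\E\langle Z,T_i(Z)-Z\rangle=-\frac12\E|T_i(Z)-Z|^2$. Therefore
$$
\Big|\E\Big\langle\sum_js_jZ_j,Y\Big\rangle\Big|=\frac12\Big|\sum_is_i(\Gamma s)_i\,\E|T_i(Z)-Z|^2\Big|\leq\frac{2d}{m^2}.
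$$
Altogether, $\E|S'|^2\leq d(v+Cv\beta/m+C/m^2)$.

By the data processing inequality, the relative entropy of $(T_i(Z_i))_i$ with respect to $(S_i)_i$ is at most $-\frac d2\log\det\Gamma$. The Gibbs variational principle now yields
\begin{equation}\label{eq:laplace}
\log\E e^{-t|S|^2/2}\geq\frac d2\log\det\Gamma-\frac t2\E|S'|^2\geq\frac d2\log v-Cd\Big(\frac{\beta^2}m+\frac t{m^2}\Big).
\end{equation}
Here $\frac d2\log v$ is the value of the left-hand side when $S$ is a standard Gaussian vector.

\textit{Step 3: The entropy bound.} Let $Z$ be independent of $S$, and let $q$ be the density of $N(0,(1+1/m)I)$. A Gaussian integral shows that $\E\,q(x+Z/\sqrt m)^{p-1}$ is proportional to $e^{-t|x|^2/2}$, where
$$
t=\frac{p-1}{1+p/m}.
$$
For this $t$, we have $p't\leq m$ and $p'\beta=m/(m+1)$. Young's inequality gives $h_p(S)\leq h_p(S+Z/\sqrt m)$. Apply \eqref{eq:holder} to $S+Z/\sqrt m$, and note that it would be an equality if $S$ were standard Gaussian. By \eqref{eq:laplace},
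$$
h_p(S)\leq h_p(q)+Cdp'\Big(\frac{\beta^2}m+\frac t{m^2}\Big)\leq h_p(\gamma)+\frac{Cd}m.
$$
The claim follows from the choice of $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimfree}]
Proposition \ref{prop:input} gives $h_p(X)\geq h_p(E)$. In view of Proposition \ref{prop:clt} and $C_P\geq1$, it remains to show that
$$
h_p\Big(\sum_ja_jE_j\Big)\geq h_p(\gamma)-Cd\alpha^{2/3}.
$$
The coordinates are independent, so we may take $d=1$. For $\alpha>1/3$, the bound follows from Proposition \ref{prop:compact} (statement (1)).

Let $\alpha\leq1/3$. The characteristic function of the centered sum is $\varphi(\xi)=\prod_je^{-ia_j\xi}/(1-ia_j\xi)$. It satisfies
$$
|\log\varphi(\xi)+\xi^2/2|\leq\alpha|\xi|^3/3,\qquad e^{-\xi^2/2}\leq|\varphi(\xi)|\leq(1+\xi^2/9)^{-9/2}.
$$
Thus $|\varphi(\xi)-e^{-\xi^2/2}|\leq\alpha|\xi|^3(1+\xi^2/9)^{-9/2}$. By Fourier inversion, the density of the centered sum is uniformly within $C\alpha$ of $\gamma$. Lemma \ref{lem:cont} gives the required bound.
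\end{proof}

\end{document}
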